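# The Value of Adaptivity in Adversarial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator wants the best $\beta$ fraction of $m$ items, up to an average quality loss of $\varepsilon$. It has a few expert evaluations and $n$ raters, of whom only an $\alpha$ fraction are reliable. The others may collude. Steinhardt, Valiant and Charikar (2016) asked whether adaptive assignments reduce the work per rater, and whether a large supply of raters does. We answer both questions by determining the optimal adaptive load for fixed $\alpha$ and $\varepsilon$. Suppose $\log\alpha/\log(1-\varepsilon)$ is not an integer, and let $s$ be its integer part. For small $\beta$, the optimal load is
$$1+\frac mn+\Big(\frac mn\Big)^{1/(s+1)}\beta^{-s/(s+1)},$$
up to a factor $O(\log^2(1/\beta))$. When $n=m$, this is polynomially smaller than the order $1/\beta$ of the previous upper bound and of the rate conjectured with it. For $\alpha<1/e$, it is also polynomially smaller than the load of any nonadaptive protocol. Our protocol uses $\widetilde O(1/\beta)$ noisy expert evaluations, while our lower bounds allow $o(m)$ exact ones.

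## 1 Introduction

Dataset curation, peer grading and the screening of machine-generated answers all require finding a few good items in a large collection. Experts can inspect only a small part of the collection, so most of the work goes to raters whose reliability is unknown. Test questions offer little protection, because colluding raters can answer them honestly and lie elsewhere.

Steinhardt et al. (2016) showed that curation is possible even when most raters are adversarial. With as many raters as items, their method asks each rater for $O(1/(\beta\alpha^3\varepsilon^4))$ ratings and the expert for $\widetilde O(1/(\beta\varepsilon^2))$ evaluations. They suggested $\log(1/\alpha)/(\min\{\alpha,\beta\}\varepsilon^2)$ as the optimal load. Both loads grow as $1/\beta$, which is the length a random list needs in order to contain a good item. Their Section 6 poses two further questions. Can the load be reduced by choosing assignments in response to earlier ratings? Can it be reduced substantially when raters far outnumber items?

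In this paper, we show that both answers are yes, and we determine the size of the reduction as good items become rare. The key quantity is the number $s$ of good items that an adversary can conceal in one rater's list. Against such an adversary, only the few lists containing $s+1$ good items are informative. We design a protocol that extracts information from these lists without knowing which they are, and uses it to improve the next assignments.

Moreover, we prove that adaptivity cannot do better. A protocol may try to manufacture informative lists from good items that it has already found. We construct an adversary against which this fails, however many rounds are used.

### 1.1 Related Literature and Our Contributions

**Crowdsourcing with an Adversarial Majority.** Our model is the one in Theorem 1 of Steinhardt et al. (2016). Charikar et al. (2017) generalized it to semi-verified and list-decodable learning; see also Diakonikolas et al. (2021) and Zeng and Shen (2023). The closest subsequent work is Meister and Valiant (2018). They found the exact load $k$ needed to recover binary labels from random assignments when there are about $m^k$ raters. We study a number of raters proportional to $m$. We adapt their VC-dimension argument for our expert audit and their masking construction for our nonadaptive lower bound. In a model with independent, non-colluding workers, Karger et al. (2014) showed that adaptivity does not improve the order of the minimax budget.

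**Dense Models and Multiplicative Updates.** We replace sparse ratings by a bounded dense matrix. This idea is due to Green and Tao (2008), and its minimax proof to Gowers (2010) and Reingold et al. (2008). Conlon and Gowers (2016) developed it for random sets, and Blanc et al. (2022) used related duality for statistical adversaries. We control the sampling error by Rademacher contraction, as in Talagrand (1990). Our update rule is multiplicative weights with a capped projection (Barak et al., 2009). Our lower bounds place the good items at random in a large population, so that individually evaluated items are negligible. Cho and Sun (2026, Theorem 4) use this device against adaptive expert evaluation.

Our contributions are as follows.

**Adaptive Protocol.** For each integer $u\ge1$, we attain nearly an $\alpha^{1/u}$ fraction of the best average quality with load $\widetilde O(\beta^{-(1-1/u)})$ when $n=m$.

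**Optimality.** We prove a lower bound for all adaptive protocols that matches up to logarithmic factors, for every ratio of items to raters.

**Separation.** We prove a stronger lower bound for nonadaptive protocols. Hence adaptivity itself accounts for a polynomial saving.

Section 2 gives the model, and Section 3 presents the protocol and its guarantee. Section 4 states the lower bounds and their consequences. Section 5 discusses what remains open. All proofs appear in the Supplementary Material.

## 2 Problem Setup

There are $m$ items with unknown qualities $r\in[0,1]^m$ and $n$ raters. Fix $\alpha,\varepsilon\in(0,1)$ and $\beta\in(0,1/2]$, and write
$$b=\beta m,\qquad \lambda=m/n,\qquad \Lambda=\log(e/\beta).$$
We assume that $b$ is an integer. For a vector $f$, a set $T$ of any size and a distribution $\nu$ on the items, let
$$f(T)=\frac1b\sum_{j\in T}f_j,\qquad f(\nu)=\sum_j\nu_jf_j.$$
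The best average quality is $r^\star=\max_{|T|=b}r(T)$.

An unknown fixed set of at least $\alpha n$ raters is *reliable*. When a reliable rater $i$ is asked about item $j$, the answer is a fresh draw from a distribution $P_{ij}$ on $[0,1]$ with mean $r_j$. The other raters answer arbitrarily in $[0,1]$. They know $r$, the reliable set, all requests issued so far and the reliable answers to them. An expert evaluation of item $j$ is also a fresh draw in $[0,1]$ with mean $r_j$. Neither a rater nor the expert assesses the same item twice.

A protocol has *load* $k$ if it asks each rater about at most $k$ items. An *adaptive* protocol may base each request on everything it has seen. A *nonadaptive* protocol issues all requests to raters at the start, and may then consult the expert adaptively. A protocol is *$\varepsilon$-accurate* if, on every instance, it returns a set $\widehat T$ of $b$ items with
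$$\mathbb P\big(r(\widehat T)\ge r^\star-\varepsilon\big)\ge0.99.$$

We seek workloads that do not grow with the collection. We therefore fix $\alpha,\varepsilon,\beta,\lambda$ and let $m\to\infty$, and $o(\cdot)$ refers to this limit. Let $k^\star$ be the least load for which, with some expert budget independent of $m$, an $\varepsilon$-accurate adaptive protocol exists for all large $m$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ never depend on $\beta$, $\lambda$ or $m$.

**Example 1 (Concealing Good Items).** Suppose ratings are binary, good items have quality $1$, and the others have quality $q$. Suppose each list contains at most $s$ good items. Give every rater $s$ independent Bernoulli$(q)$ bits to report on the good items. Then all ratings are independent Bernoulli$(q)$ variables and reveal nothing. Yet a $q^s$ fraction of the raters hold only ones, and these raters are perfectly reliable.

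## 3 Proposed Method

Fix an integer $u\ge1$ and a tolerance $\gamma\in(0,1)$. We aim for average quality at least $\alpha^{1/u}r^\star-\gamma$. The protocol maintains a distribution in
$$\mathcal P=\{\nu:\ \nu_j\le1/b\text{ for all }j\}$$
and improves it in stages. Its parameters are
$$\delta=\frac\gamma{100},\qquad J=\Big\lceil\frac{2\Lambda}{\delta^2}\Big\rceil,\qquad N=\Big\lfloor\frac n{2J}\Big\rfloor,\qquad x=\frac{768}{\delta^4}\Big(\frac2{\delta^2}\Big)^{u-1}\beta\lambda\Lambda^2,$$
$$d=\Big\lceil\frac1{\delta^3}+\frac{x+x^{1/u}}{\delta\beta}\Big\rceil,\qquad \kappa=\delta\beta d,\qquad R=\frac{1+\kappa}\delta,\qquad \rho=\frac\kappa R.$$
We form $2J$ disjoint random groups of $N$ raters. Each of the $J$ stages has one rating group and one audit group.

### 3.1 Rating Rounds and Endorsement Weights

Let $\nu$ be the current distribution. Set
$$\pi_j=(1-\delta)\nu_j+\frac\delta m,\qquad w_j=\frac{\delta}{m\pi_j}\le1.$$
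The expert evaluates $\lceil\delta^{-2}\log(2000J)\rceil$ items drawn from $\pi$. Let $\widehat q$ be the average evaluation, and put $q=\widehat q+2\delta$.

The stage has $u$ rating rounds. In round $l$, each rater $i$ in the rating group receives $d$ independent draws $X^l_{i1},\dots,X^l_{id}$ from $\pi$. These are drawn only after the previous round has been answered. Let $a^l_{it}$ denote the recorded ratings. If a draw repeats an item for the same rater, we record zero without asking. If a rater's average in the round exceeds $q$, we replace all its ratings in that round by zero.

For a set $T$ of items, define $\omega_i^0(T)=1$ and
$$Z_i^l(T)=\sum_{t=1}^d a^l_{it}\,w_{X^l_{it}}\mathbf 1\{X^l_{it}\in T\},\qquad \omega_i^l(T)=\omega_i^{l-1}(T)\,\frac{\min\{Z_i^l(T),R\}}R.$$
A rater thus keeps positive weight only by endorsing a member of $T$ in every round. We compare the total weight with a benchmark:
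$$V_l(T)=\sum_i\omega_i^l(T),\qquad N_l=N(\rho y)^l,\qquad y=q+\gamma/2.$$

For a near-optimal $T$, the reliable raters alone contribute about $\alpha N(\rho r^\star)^u$ to $V_u(T)$. If $\alpha^{1/u}r^\star>y$, the total must therefore cross the benchmark in some round. In that round, the weighted raters score $T$ above $y$, although their overall scores are at most $q$.

### 3.2 Dense Models and Expert Audits

We cannot use this discrepancy directly, because $T$ is unknown. Instead, for each round $l$, we find one matrix $B^l\in[0,1]^{N\times m}$ that reproduces the discrepancy for all sets at once. Writing $B_i^l$ for its rows, we require
$$\sum_i\omega_i^{l-1}(T)\big\{B_i^l(T)-B_i^l(\pi)\big\}\ \ge\ \sum_i\omega_i^{l-1}(T)\Big\{\frac{Z_i^l(T)}\kappa-q\Big\}-3\delta N_{l-1}\tag{1}$$
for every $T$ with $|T|\le2b$ and $V_{l-1}(T)\le N_{l-1}$. If no such matrix exists, we take $B^l=0$.

We sample $\lceil\delta^{-1}(\rho\delta)^{1-u}\log(1000J)\rceil$ rows independently and uniformly from each $B^l$. Let $F$ be the set of sampled rows. Since $\rho\ge\delta^2\beta/2$, we have $\log|F|=O(\Lambda)$.

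The expert now helps select a row that favors good items. To measure progress against the same target in every stage, define
$$K=\Lambda/\delta,\qquad \psi_\tau(z)=\min\{1,e^{K(z-\tau)}\},\qquad \mu_j=\psi_\tau(r_j)/b,$$
where $\tau$ is chosen so that $\sum_j\mu_j=1$. Then $\mu\in\mathcal P$ is a smoothed version of the best set.

**Proposition 1 (Expert Audit).** *The distribution $\mu$ satisfies $r(\mu)\ge r^\star-\delta$. Moreover, suppose the audit group has reliable fraction at least $\alpha-o(1)$. There is an audit with load $O(\Lambda^2)$ and $O(\Lambda^6/\beta)$ evaluations of uniformly random items that returns numbers $\widehat f$ satisfying*
$$|\widehat f-f(\mu)|\le\delta\quad\text{for all }f\in F,$$
*with probability at least $1-1/(500J)-o(1)$.*

The audit concerns a sample whose size does not depend on $m$. We can therefore give every small subset of that sample its own panel of raters.

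### 3.3 Selection and Quality Guarantee

Algorithm 1 combines these steps. Here $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

> **Algorithm 1: Adaptive Curation**
>
> 1. Let $\nu$ be uniform on the items.
> 2. For each of the $J$ stages:
>    - **Rating.** Form $\pi$, obtain $\widehat q$, and run the $u$ rounds.
>    - **Dense models.** Solve (1) for each round and sample $F$.
>    - **Audit.** Choose $f\in F$ maximizing $\widehat f-f(\pi)$.
>    - **Update.** Let $\widetilde\nu_j\propto\nu_je^{\delta f_j}$. Replace $\nu$ by the minimizer of $\mathrm{KL}(\cdot\,\|\,\widetilde\nu)$ over $\mathcal P$.
> 3. Take $\pi$ from the stage with the largest $\widehat q$. Include each item $j$ independently with probability $b\pi_j$. Add or remove as few items as possible to obtain a set $\widehat T$ of size $b$.

**Theorem 1 (Quality Guarantee).** *Fix $\alpha,\gamma\in(0,1)$ and an integer $u\ge1$. For all $\beta\le1/2$, all $\lambda>0$ and all sufficiently large $m$, Algorithm 1 satisfies*
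$$\mathbb P\big(r(\widehat T)\ge\alpha^{1/u}r^\star-\gamma\big)\ge0.99.$$
*It uses $O(\Lambda^7/\beta)$ expert evaluations, and its load is*
$$O\Big(\Lambda^2+\lambda\Lambda^2+(\lambda\Lambda^2)^{1/u}\beta^{-(1-1/u)}\Big).$$

When $n=m$ and $\beta$ is small, this load is far below $1/\beta$. Most raters in the first stage see no member of the best set at all. The guarantee holds even if the adversary observes every expert evaluation.

**Remark 1 (Two Uses of Adaptivity).** Between stages, adaptivity directs raters toward better items. Within a stage, it makes raters commit to one round before seeing the next. The weights $\omega^{l-1}(T)$ are then fixed before round $l$, so the analysis needs a union bound over sets of items only, and not over sets of raters.

## 4 Theoretical Results

We now show that the load in Theorem 1 is essentially necessary, and that fixed assignments cannot in general attain it. Constants in this section depend only on $\alpha$ and $\varepsilon$.

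### 4.1 Fundamental Limits on Adaptive Assignment

**Theorem 2 (Adaptive Lower Bound).** *Let $s\ge0$ be an integer with $\alpha<(1-\varepsilon)^s$. There is $\beta_0>0$ such that the following holds for all $\beta\le\beta_0$ and $\lambda>0$. If adaptive protocols with load $k$ and $o(m)$ expert evaluations are $\varepsilon$-accurate for all large $m$, then*
$$k=\Omega\big(1+\lambda+\lambda^{1/(s+1)}\beta^{-s/(s+1)}\big).$$
*This holds even if the evaluations are exact and hidden from the adversary.*

The last term has a simple interpretation. About $n(\beta k)^{s+1}$ random lists contain $s+1$ good items, and this number must be comparable to $\beta m$. Theorem 2 shows that adaptively chosen lists obey the same restriction.

**Proof sketch.** Raters begin as in Example 1. When a rater meets an $(s+1)$th concealed good item, the adversary gives up that rater's list and has everyone rate its items honestly. Those items no longer use up anyone's bits, so they are useless for exposing others. About the remaining items, the protocol learns only that certain lists contain at most $s$ good ones. This information can only lower the probability that an item is good. Each rater therefore exposes at most $(2\beta k)^{s+1}$ good items in expectation, apart from a negligible contribution of the expert.

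### 4.2 Optimal Load and the Supply of Raters

Theorems 1 and 2 match when $u=s+1$.

**Theorem 3 (Optimal Adaptive Load).** *Suppose $\log\alpha/\log(1-\varepsilon)$ is not an integer, and let $s$ be its integer part. Put*
$$\Psi=1+\lambda+\lambda^{1/(s+1)}\beta^{-s/(s+1)}.$$
*There are $c,C,\beta_0>0$ such that, for all $\beta\le\beta_0$ and $\lambda>0$,*
$$c\,\Psi\le k^\star\le C\,\Psi\log^2(e/\beta).$$

Theorem 3 describes the return on additional raters, up to logarithmic factors. For $n\le\beta m$, the load is the coverage cost $m/n$. For $\beta m\le n\le\beta^{-s}m$, it falls only as $n^{-1/(s+1)}$. Beyond that point it is polylogarithmic in $1/\beta$.

### 4.3 Separation from Nonadaptive Assignment

**Theorem 4 (Nonadaptive Lower Bound).** *Let $\bar s\ge1$ be an integer with $\alpha(1+\varepsilon)^{\bar s}<1$. For all sufficiently small $\beta$ and all $\lambda>0$, nonadaptive protocols with $o(m)$ exact expert evaluations that are $\varepsilon$-accurate for all large $m$ have load*
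$$k=\Omega\big(\lambda^{1/(\bar s+1)}\beta^{-\bar s/(\bar s+1)}\big).$$
*If $\alpha<1/e$, the choice $\bar s=\lfloor\log\alpha/\log(1-\varepsilon)\rfloor+1$ is admissible.*

Here the adversary mixes the good items with a constant multiple of as many decoys. An adaptive protocol can concentrate later ratings on this set, but a fixed assignment cannot. The table gives the resulting exponents of $1/\beta$ when $n=m$.

| $\alpha$ | $\varepsilon$ | Adaptive exponent | Nonadaptive exponent is at least |
|---|---|---|---|
| 0.6 | 0.5 | 0 | 1/2 |
| 0.3 | 0.5 | 1/2 | 2/3 |
| 0.2 | 0.25 | 5/6 | 7/8 |
| 0.1 | 0.1 | 21/22 | 24/25 |

## 5 Conclusion and Discussion

We determined, up to logarithmic factors, how the optimal adaptive load depends on the rarity of good items and the supply of raters. Its exponent is a step function of the reliable fraction and the tolerance. Adaptivity gives a polynomial saving whenever $\alpha<1/e$, although the separation we prove shrinks with $\varepsilon$.

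Several questions remain. Our bounds differ by a logarithmic factor and do not determine the load at the boundary values $\alpha=(1-\varepsilon)^s$. We have not optimized the constants in $\alpha$ and $\varepsilon$ or the required size of $m$. The system (1) has exponentially many constraints, so our protocol, unlike that of Steinhardt et al. (2016), is not known to run in polynomial time. We also assume unbiased reliable raters, whereas their general result allows raters who are only monotone in quality.

---

# Supplementary Material

## A Proofs

The supporting lemmas are collected in Section A.6.

### A.1 Proof of Proposition 1

**Step 1. Bound the quality of the target.** Let $T^\star$ be a best set and write $\psi_j=\psi_\tau(r_j)$. Since $\sum_j\psi_j=b$,
$$b\{r^\star-r(\mu)\}=\sum_j\big(\mathbf 1\{j\in T^\star\}-\psi_j\big)(r_j-\tau).$$
A term with $r_j\ge\tau$ is nonpositive, because $\psi_j=1$. Any other term is at most $\psi_j(\tau-r_j)=K^{-1}\psi_j\log(1/\psi_j)$. The $\psi_j$ have average $\beta$, so concavity bounds the sum by $K^{-1}b\log(1/\beta)\le\delta b$.

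**Step 2. Use panels to restrict the qualities of a sample.** Set
$$\zeta=\frac{\delta}{1000K},\qquad d_0=\Big\lfloor\frac{2\log(2/\alpha)}{\zeta^2}\Big\rfloor+1,\qquad M=\Big\lceil\frac{C_1\Lambda^6}\beta\Big\rceil,$$
where $C_1$ is a large constant. Draw a sample $S$ of $M$ independent uniform items. They are distinct with probability $1-o(1)$.

Split the audit group at random into nearly equal panels, one for each $d_0$-subset $E$ of $S$. Each panel rates its subset, so the load is $d_0=O(\Lambda^2)$. The number of panels does not depend on $m$. Hence, with probability $1-o(1)$, every panel has reliable fraction at least $\alpha/2$, and its reliable members' average is within $\zeta$ of $r$ on each of its items.

Call a vector on $E$ *supported* if it is the average rating vector of some subset containing at least an $\alpha/2$ fraction of that panel. Let $\mathcal V$ consist of all $v\in[0,1]^S$ whose restriction to every $E$ is within $\zeta$ of a supported vector in each coordinate. On the preceding event, $r|_S\in\mathcal V$.

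We claim that $\mathcal V$ does not $2\zeta$-shatter any $E$, in the sense of Lemma 3. Let $\sigma$ be a uniform sign vector on $E$. Shattering would give
$$\mathbb E_\sigma\max_{z\text{ supported}}\langle\sigma,z\rangle\ge\zeta d_0.$$
Let $Y_i$ be the rating vectors of the panel. For every supported $z$, Jensen's inequality bounds $e^{\zeta\langle\sigma,z\rangle}$ by $2/\alpha$ times the panel average of $e^{\zeta\langle\sigma,Y_i\rangle}$. Also $\mathbb E_\sigma e^{\zeta\langle\sigma,Y_i\rangle}\le e^{\zeta^2d_0/2}$. Therefore
$$\mathbb E_\sigma\max_z\langle\sigma,z\rangle\le\frac{\log(2/\alpha)}\zeta+\frac{\zeta d_0}2<\zeta d_0,$$
which proves the claim. By Lemma 3, $\mathcal V$ has a sup-norm cover $\mathcal C$ of radius $8\zeta$ with $\log|\mathcal C|=O(d_0\log^2(M/\zeta))$.

**Step 3. Select a member of the cover.** The expert now evaluates each item of $S$ once, giving a vector $Y$. Put $M_0=\zeta^{-2}\log(2000J|\mathcal C|^2)$. For large $C_1$, we have $M_0\le\delta\beta M/16$.

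A *test set* is a set $\{j:v_j>v'_j+20\zeta\}$, with $v,v'\in\mathcal C$, that has at least $M_0$ elements. By Hoeffding's inequality, the averages of $Y$ and $r$ differ by at most $\zeta$ on every test set, except with probability $1/(1000J)$.

Choose $v\in\mathcal C$ whose average is within $9\zeta$ of that of $Y$ on every test set. A point $v^\star\in\mathcal C$ within $8\zeta$ of $r|_S$ qualifies. The averages of $v$ and $v^\star$ differ by at most $18\zeta$ on every test set. Thus neither $\{v>v^\star+20\zeta\}$ nor $\{v^\star>v+20\zeta\}$ is a test set. It follows that $|v_j-r_j|\le28\zeta$ for all but $2M_0$ items of $S$.

**Step 4. Estimate the scores.** Choose $\widehat\tau$ with $\sum_{j\in S}\psi_{\widehat\tau}(v_j)=\beta M$, and return
$$\widehat f=\frac1{\beta M}\sum_{j\in S}f_j\,\psi_{\widehat\tau}(v_j).$$
The set $F$ was fixed before $S$ was drawn, and $\log|F|=O(\Lambda)$. For a uniform item $j$, the variable $f_j\psi_j$ lies in $[0,1]$ and has mean $\beta f(\mu)\le\beta$. For large $C_1$, Bernstein's inequality gives
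$$\Big|\sum_{j\in S}f_j\psi_j-\beta Mf(\mu)\Big|\le\frac{\delta\beta M}8\quad\text{for all }f\in F\cup\{\mathbf 1\},\tag{S1}$$
except with probability $1/(1000J)$. Since $\log\psi_\tau$ is $K$-Lipschitz, Step 3 and (S1) give
$$\sum_{j\in S}|\psi_\tau(v_j)-\psi_j|\le(e^{28K\zeta}-1)\,2\beta M+2M_0\le\frac{\delta\beta M}4.\tag{S2}$$
The differences $\psi_{\widehat\tau}(v_j)-\psi_\tau(v_j)$ all have the same sign. Hence
$$\sum_{j\in S}|\psi_{\widehat\tau}(v_j)-\psi_\tau(v_j)|=\Big|\beta M-\sum_{j\in S}\psi_\tau(v_j)\Big|\le\frac{3\delta\beta M}8.\tag{S3}$$
Adding (S1)–(S3) gives $|\widehat f-f(\mu)|\le3\delta/4$. ∎

### A.2 Proof of Theorem 1

The load is $\max\{ud,d_0\}$, and the expert makes $O(J\Lambda^6/\beta)$ evaluations. These are the stated orders. Every evaluated item is drawn from a distribution in $\mathcal P$, so the probability of any repeated evaluation is $o(1)$. The protocol stops with an arbitrary output in that case, or if a choice in the audit is impossible. With probability $1-o(1)$, every group has reliable fraction at least $\alpha-o(1)$.

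**Step 1. Introduce a comparison set.** For the analysis only, form $T$ by including each item $j$ independently with probability $b\mu_j$, independently of the entire interaction. For each fixed $f\in[0,1]^m$, the variable $f(T)$ has mean $f(\mu)$ and variance at most $1/b$. The number of sampled rows does not depend on $m$. Hence, with probability $1-o(1)$,
$$|T|\le2b,\qquad r(T)\ge r^\star-2\delta,\tag{S4}$$
and $|f(T)-f(\mu)|\le\delta$ for every row sampled in any stage.

In each stage, Hoeffding's inequality gives $|\widehat q-r(\pi)|\le\delta$ except with probability $1/(1000J)$. On this event,
$$r(\pi)+\delta\le q\le r(\pi)+3\delta.\tag{S5}$$
Call a stage *successful* if $r(\pi)\ge\alpha^{1/u}r^\star-\gamma+3\delta$. In an unsuccessful stage, (S5) implies
$$0<y<\alpha^{1/u}r^\star-44\delta.\tag{S6}$$

**Step 2. Show that the dense models exist.** Fix a stage and a round $l$, and condition on everything before that round. For each set $T'$ with $|T'|\le2b$ and $V_{l-1}(T')\le N_{l-1}$, define
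$$W_{T'}(i,j)=\omega_i^{l-1}(T')\big(w_j\mathbf 1\{j\in T'\}-\delta\beta\big)\in[-1,1].$$
These functions are fixed before the draws of round $l$, and there are at most $e^{2b\Lambda}$ of them. Using $\pi_jw_j=\delta/m$ and $w_j\le1$, we obtain
$$d\sum_{i,j}\pi_jW_{T'}(i,j)^2\le d\,V_{l-1}(T')(2\delta\beta+\delta^2\beta^2)\le3\kappa N_{l-1}.$$
For any matrix $B$,
$$d\sum_{i,j}\pi_jB_{ij}W_{T'}(i,j)=\kappa\sum_i\omega_i^{l-1}(T')\{B_i(T')-B_i(\pi)\}.$$
Since each rater's recorded average is at most $q$,
$$\sum_{i,t}a^l_{it}W_{T'}(i,X^l_{it})\ge\sum_i\omega_i^{l-1}(T')\{Z_i^l(T')-\kappa q\}.$$
Lemma 2, with $v=3\kappa N_{l-1}$, now shows that (1) is feasible except with probability
$$2\exp\big(2b\Lambda-3\delta^2\kappa N_{l-1}/64\big).$$

We have $y\ge\delta$ and $\rho\delta\ge(\delta^2/2)\min\{1,\kappa\}$. The choice of $d$ gives $\min\{\kappa,\kappa^u\}\ge x$, and $N\ge n\delta^2/(12\Lambda)$ for large $n$. Consequently,
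$$\kappa N_{l-1}\ge\kappa N(\rho\delta)^{u-1}\ge N(\delta^2/2)^{u-1}x\ge64\,b\Lambda/\delta^2.$$
The failure probability is thus at most $2e^{-b\Lambda}=o(1)$.

**Step 3. Bound the weight of the reliable raters.** Condition on $T$ and on the history before the first rating round of an unsuccessful stage, with (S4) and (S5) holding. Fix a reliable rater and a round, and condition also on that rater's earlier rounds.

Let $(X_t,Y_t)$, $t\le d$, be its draws and ratings, where we imagine a fresh rating on a repeated item. These pairs are independent, and
$$\mathbb E\sum_tY_tw_{X_t}\mathbf 1\{X_t\in T\}=\kappa\,r(T).$$
Three operations turn this sum into $\min\{Z,R\}$, where $Z=Z_i^l(T)$. We bound the expected loss from each.

- *Repeated items.* Each draw has fewer than $ud$ predecessors, and $\pi_jw_j=\delta/m$. The loss is at most $ud^2\delta/m\le\delta\kappa$ for large $m$.
- *The cap on the average.* If the round is discarded, then $\sum_{t'\ne t}Y_{t'}>dq-1$ for every $t$. This event is independent of $(X_t,Y_t)$. By (S5) and Chebyshev's inequality, its probability is at most $1/(d\delta^2)\le\delta$. The loss is at most $2\delta\kappa$.
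- *Truncation.* The variable $Z$ is bounded by $\sum_tw_{X_t}\mathbf 1\{X_t\in T\}$, a sum of independent $[0,1]$ variables with mean at most $2\kappa$. Thus $\mathbb EZ^2\le4\kappa(1+\kappa)$. Since $(Z-R)_+\le Z^2/(4R)$, the loss is at most $\delta\kappa$.

Hence the conditional mean of $\min\{Z,R\}/R$ is at least $\rho(r^\star-6\delta)$, which is positive by (S6). Iterating over the rounds gives $\mathbb E\,\omega_i^u(T)\ge\rho^u(r^\star-6\delta)^u$.

The final weights of distinct reliable raters are independent and lie in $[0,1]$. All other weights are nonnegative. By (S6),
$$\alpha(r^\star-6\delta)^u\ge(y+\delta)^u\ge y^u+\delta^u.$$
Hoeffding's inequality therefore gives $V_u(T)\ge N_u$ with probability $1-o(1)$.

**Step 4. Find an informative row.** In an unsuccessful stage, let $l\ge1$ be the smallest index with $V_l(T)\ge N_l$. Since $V_0(T)=N_0$, we have $V_{l-1}(T)\le N_{l-1}$, so (1) applies to $T$. The definition of the weights gives
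$$\sum_i\omega_i^{l-1}(T)Z_i^l(T)\ge RV_l(T)\ge RN_l=\kappa yN_{l-1}.$$
Write $D_i=B_i^l(T)-B_i^l(\pi)\le2$. By (1),
$$\sum_i\omega_i^{l-1}(T)D_i\ge(y-q-3\delta)N_{l-1}=47\delta N_{l-1}.$$
The rows with $D_i<5\delta$ contribute at most $5\delta N_{l-1}$, and every other row contributes at most $2$. At least $21\delta N_{l-1}\ge\delta(\rho\delta)^{u-1}N$ rows therefore have $D_i\ge5\delta$. The set $F$ contains one of them except with probability $1/(1000J)$.

By Step 1, such a row satisfies $f(\mu)-f(\pi)\ge4\delta$. By Proposition 1, the selected row satisfies $f(\mu)-f(\pi)\ge2\delta$. Since $f(\pi)\ge f(\nu)-\delta$, it also satisfies
$$f(\mu)-f(\nu)\ge\delta.\tag{S7}$$

**Step 5. Show that some stage succeeds.** The failure probabilities above, summed over all stages, total at most $0.004+o(1)$. Suppose none of these failures occurs. In an unsuccessful stage, Hoeffding's lemma and (S7) give
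$$\mathrm{KL}(\mu\|\widetilde\nu)-\mathrm{KL}(\mu\|\nu)=-\delta f(\mu)+\log\sum_j\nu_je^{\delta f_j}\le-\delta^2+\frac{\delta^2}8\le-\frac{\delta^2}2.$$
By Lemma 4, the projection does not increase the divergence from $\mu$. The initial divergence is at most $\log(1/\beta)<J\delta^2/2$, so some stage is successful.

The stage with the largest $\widehat q$ then has $r(\pi)\ge\alpha^{1/u}r^\star-\gamma+\delta$. Since $\pi\in\mathcal P$, the final rounding is well defined. By Chebyshev's inequality, it loses at most $\delta$ with probability $1-o(1)$. ∎

### A.3 Proof of Theorem 2

Let $k_0=o(m)$ be the expert budget, and put $u=s+1$. We process simultaneous requests in a fixed order.

**Step 1. Construct a random instance.** Choose $q\in(0,1-\varepsilon)$ with $q^s>\alpha$. Set $\varphi=1-\varepsilon/(1-q)>0$ and $\beta_0=\varphi/8$. Each item is independently *good* with probability $2\beta$; let $\theta_j$ be the indicator. Good items have quality $1$, and the others have quality $q$. Each rater independently draws $s$ Bernoulli$(q)$ bits.

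Every item starts *closed* and may later become permanently *open*. Each rater $i$ has a set $S_i$, initially empty. Put $\Delta=\lceil\sqrt{m/(k_0+1)}\rceil$. A request $(i,j)$ is handled as follows.

1. If $j$ has received at least $\Delta$ earlier requests, or $i$ has already been triggered, open $j$.
2. If $j$ is still closed, add it to $S_i$. If $S_i$ now contains $u$ good items, *trigger* $i$ and open all items in $S_i$.
3. If $j$ is not good, answer with a fresh Bernoulli$(q)$ variable. If it is good and open, answer $1$. If it is good and closed, answer with the next unused bit of rater $i$.

No rater needs more than $s$ bits. A rater whose bits are all ones answers $1$ on every good item and Bernoulli$(q)$ on every other item, and so is reliable. With probability $1-o(1)$, there are at least $\alpha n$ such raters and at least $b$ good items.

On that event, the instance is admissible and $r^\star=1$. An output with quality at least $1-\varepsilon$ then contains at least $\varphi b$ good items. Thus an $\varepsilon$-accurate protocol satisfies
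$$\mathbb E\sum_{j\in\widehat T}\theta_j\ge(0.99-o(1))\,\varphi b.\tag{S8}$$

**Step 2. Show that unexposed items remain unlikely to be good.** Call an item *exposed* if it is open or has been evaluated by the expert. Let $\mathcal G$ be the history at a given time. We include in it the protocol's random seed, all requests and answers, the trigger times, and $\theta_j$ for each exposed item.

Fix a possible history and consider its likelihood as a function of the unexposed coordinates of $\theta$.

- The trigger time of a triggered rater depends only on its set $S_i$, which is exposed.
- An untriggered rater imposes exactly the constraint $\sum_{j\in S_i}\theta_j\le s$.
- An answer on an item that is open when answered has a law determined by an exposed coordinate.
- An answer on an item that is closed when answered is a fresh variable or an unused bit. In both cases it is Bernoulli$(q)$ given $\theta$ and the past.

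The likelihood is therefore a constant times the indicator that every untriggered rater satisfies its constraint. This indicator is nonincreasing in each coordinate. By Bayes' rule, every unexposed item $j$ satisfies
$$\mathbb P\big(\theta_j=1\mid\mathcal G,\ (\theta_{j'})_{j'\ne j}\big)\le2\beta.\tag{S9}$$

**Step 3. Count the good items that each rater meets.** Let $I_{it}$ indicate that the $t$th request to rater $i$ occurs and concerns a good item that was unexposed just before the request. Put $G_i=\sum_{t\le k}I_{it}$.

The items requested from one rater are distinct. Hence the history before the $t$th request and the other coordinates of $\theta$ determine $I_{i1},\dots,I_{i,t-1}$. By (S9), $I_{it}$ has conditional mean at most $2\beta$ given these indicators. It follows that $\mathbb EG_i\le2\beta k$ and $\mathbb E\binom{G_i}u\le\binom ku(2\beta)^u$. Since $g\mathbf 1\{g\ge u\}\le u\binom gu$ for every integer $g\ge0$,
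$$\mathbb E\big[G_i\mathbf 1\{G_i\ge u\}\big]\le\min\{2\beta k,(2\beta k)^u\}.\tag{S10}$$

**Step 4. Count the exposed good items.** The expert exposes at most $k_0$ items. At most $nk/\Delta$ items are opened because of their number of requests.

Call a rater *contaminated* if it is ever asked about an item that, just before the request, was exposed but closed. Such an item must have been evaluated by the expert. Each item is closed just before at most $\Delta+1$ of its requests. Thus at most $k_0(\Delta+1)$ raters are contaminated, and they open at most $kk_0(\Delta+1)$ items. By the choice of $\Delta$, these three counts total $o(m)$.

Every other exposed item is opened because some uncontaminated rater $i$ is triggered. Each item in $S_i$, and each item that $i$ opens later, was closed just before its request to $i$. It was therefore also unexposed. So $G_i\ge u$, and rater $i$ opens at most $G_i$ good items.

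**Step 5. Derive the bound.** The output is determined by the final history. Applying (S10) to its exposed members and (S9) to the others gives
$$\mathbb E\sum_{j\in\widehat T}\theta_j\le n\min\{2\beta k,(2\beta k)^u\}+2\beta b+o(m).$$
Compare this with (S8), use $2\beta\le\varphi/4$, and let $m\to\infty$. We obtain
$$\min\{2\beta k,(2\beta k)^u\}\ge\varphi\beta\lambda/2.$$
Thus $k\ge\varphi\lambda/4$ and $k\ge(\varphi\beta\lambda/2)^{1/u}/(2\beta)$. In particular $k>0$, so $k\ge1$. ∎

### A.4 Proof of Theorem 3

The assumption gives $(1-\varepsilon)^{s+1}<\alpha<(1-\varepsilon)^s$, so the lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $u=s+1$ and $\gamma=\alpha^{1/u}-(1-\varepsilon)>0$. Since $r^\star\le1$,
$$\alpha^{1/u}r^\star-\gamma\ge r^\star-(1-\alpha^{1/u})-\gamma=r^\star-\varepsilon.$$
The resulting load is $O(\Lambda^2\Psi)$. ∎

### A.5 Proof of Theorem 4

**Step 1. Hide the good items among decoys.** Choose $\varepsilon'\in(\varepsilon,1)$ such that $\alpha'=(1+\varepsilon')^{-\bar s}>\alpha$. Put $\varphi=1-\varepsilon/\varepsilon'$ and assume $\beta\le\varphi/8$. Each item is independently a *candidate* with probability $8\beta/\varphi$, and each candidate is independently good with probability $\varphi/4$. Good items have quality $1$, and all others have quality $1-\varepsilon'$. Each rater is independently reliable with probability $\alpha'$, and reliable ratings are Bernoulli.

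Consider a rater whose list contains at most $\bar s$ candidates. Let $P_r$ be the law of reliable ratings on those candidates, and let $P_0$ be the product of Bernoulli$(1/(1+\varepsilon'))$ laws on them. Each factor of $P_r$ is at most $1+\varepsilon'$ times the corresponding factor of $P_0$. Hence $\alpha'P_r\le P_0$.

If this rater is unreliable, it rates its candidates according to $(P_0-\alpha'P_r)/(1-\alpha')$. Averaged over reliability, its ratings on them have law $P_0$, whichever candidates are good. All other ratings are generated as reliable ratings would be. As in Section A.3, an $\varepsilon$-accurate protocol must satisfy (S8).

**Step 2. Count the information released.** Reveal the set of candidates. Also expose every item that the expert evaluates, and every candidate in a list with more than $\bar s$ candidates. The likelihood of the observations does not depend on which unexposed candidates are good. Each of them therefore remains good with probability $\varphi/4$.

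The assignment is independent of the candidate set. The calculation in (S10) thus shows that each list exposes at most $(8\beta k/\varphi)^{\bar s+1}$ candidates in expectation. Therefore
$$\mathbb E\sum_{j\in\widehat T}\theta_j\le n(8\beta k/\varphi)^{\bar s+1}+\varphi b/4+o(m).$$
Comparison with (S8) gives $(8\beta k/\varphi)^{\bar s+1}\ge\varphi\beta\lambda/2$, which is the stated bound.

**Step 3. Compare the exponents.** We use the identity $z/\log(1+z)=\int_0^1(1+z)^t\,dt$. For $t\in[0,1]$, convexity of $z\mapsto(1+z)^{t-1}$ gives $(1+\varepsilon)^t-(1-\varepsilon)^t\ge2\varepsilon t$. Hence
$$\frac1{\log(1+\varepsilon)}-\frac1{\log(1/(1-\varepsilon))}=\frac1\varepsilon\int_0^1\big\{(1+\varepsilon)^t-(1-\varepsilon)^t\big\}\,dt\ge1.$$
If $\alpha<1/e$, multiplying by $\log(1/\alpha)>1$ yields
$$\frac{\log(1/\alpha)}{\log(1+\varepsilon)}>\frac{\log\alpha}{\log(1-\varepsilon)}+1.$$
The stated choice of $\bar s$ is therefore admissible. ∎

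### A.6 Supporting Lemmas

Below, the $\sigma_e$ are independent uniform signs.

**Lemma 1 (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** *Let $X_e$ be finitely many independent variables on a finite set, and let $\mathcal W$ be a bounded class of real functions on that set. Let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and increasing. Then*
$$\mathbb E\,\Phi\Big(\sup_W\Big|\sum_e\{W(X_e)-\mathbb EW(X_e)\}\Big|\Big)\le\mathbb E\,\Phi\Big(2\sup_W\Big|\sum_e\sigma_eW(X_e)\Big|\Big).$$
*Moreover, for every $1$-Lipschitz function $g$ with $g(0)=0$,*
$$\mathbb E\,\Phi\Big(\tfrac12\sup_W\Big|\sum_e\sigma_eg(W(X_e))\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_W\Big|\sum_e\sigma_eW(X_e)\Big|\Big).$$

**Lemma 2 (Dense model for adversarial ratings).** *Let $X_{it}$, for $i\le N$ and $t\le d$, be independent draws from $\pi$. Let $\mathcal W$ be a finite family of functions $W:[N]\times[m]\to[-1,1]$ with $d\sum_{i,j}\pi_jW(i,j)^2\le v$, and let $\delta\in(0,1]$. With probability at least $1-2|\mathcal W|e^{-\delta^2v/64}$, for every $a\in[0,1]^{N\times d}$ there is $B\in[0,1]^{N\times m}$ such that*
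$$\sum_{i,t}a_{it}W(i,X_{it})\le d\sum_{i,j}\pi_jB_{ij}W(i,j)+\delta v\quad\text{for all }W\in\mathcal W.$$

*Proof.* We may assume that $\mathcal W$ is nonempty. Let $\overline{\mathcal W}$ be its convex hull, and put
$$H=\sup_{W\in\overline{\mathcal W}}\Big|\sum_{i,t}\big\{W(i,X_{it})_+-\mathbb EW(i,X_{it})_+\big\}\Big|.$$
For any $a$, the minimax theorem gives
$$\min_B\max_{W\in\overline{\mathcal W}}\Big\{\sum_{i,t}a_{it}W(i,X_{it})-d\sum_{i,j}\pi_jB_{ij}W(i,j)\Big\}=\max_{W\in\overline{\mathcal W}}\Big\{\sum_{i,t}a_{it}W(i,X_{it})-d\sum_{i,j}\pi_jW(i,j)_+\Big\}.$$
Since $a_{it}W\le W_+$, the right side is at most $H$, which does not depend on $a$.

Let $z=\delta/8$. Apply both parts of Lemma 1, with $g$ the positive part. The absolute value of a linear functional is maximized over $\overline{\mathcal W}$ at a member of $\mathcal W$, so
$$\mathbb Ee^{zH/4}\le\mathbb E\exp\Big(z\max_{W\in\mathcal W}\Big|\sum_{i,t}\sigma_{it}W(i,X_{it})\Big|\Big)\le2\sum_{W\in\mathcal W}\prod_{i,t}\mathbb E\cosh\big(zW(i,X_{it})\big)\le2|\mathcal W|e^{z^2v}.$$
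The last step uses $\cosh\xi\le1+\xi^2$ for $|\xi|\le1$. Markov's inequality now gives $\mathbb P(H>\delta v)\le2|\mathcal W|e^{-\delta^2v/64}$. ∎

**Lemma 3 (Covering by fat-shattering; Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).** *Say that $\mathcal V\subset[0,1]^M$ $\xi$-shatters a set $E$ of coordinates if there is $h\in\mathbb R^E$ such that, for every $\sigma\in\{-1,1\}^E$, some $v\in\mathcal V$ has $\sigma_j(v_j-h_j)\ge\xi$ for all $j\in E$. Let $0<\xi\le1/4$ and $1\le d_0\le M$. If $\mathcal V$ does not $\xi$-shatter any set of size $d_0$, then it has a sup-norm cover of radius $4\xi$ with log-cardinality at most $Cd_0\log^2(M/\xi)$, where $C$ is a universal constant.*

**Lemma 4 (Information projection; Csiszár, 1975).** *Let $\mathcal P$ be a nonempty closed convex set of distributions on a finite set, and let $\widetilde\nu$ have full support. If $\nu'$ minimizes $\mathrm{KL}(\cdot\,\|\,\widetilde\nu)$ over $\mathcal P$, then $\mathrm{KL}(\mu\|\nu')\le\mathrm{KL}(\mu\|\widetilde\nu)$ for every $\mu\in\mathcal P$.*
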